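# A Short Proof of the Exact Vector Ekeland Variational Principle

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short self-contained proof of the exact vector Ekeland variational principle of Bao, Gutiérrez, Novo and Ródenas-Pedregosa. Its setting is a complete metric space and a domination set that is closed under addition and free disposal along a direction $q$. It assumes a lower bound through a monotone scalarization that grows at a positive rate along $q$, and a closedness condition along Picard sequences. The proof consists of taking arbitrary admissible steps longer than $1$ while this is possible, then longer than $1/2$, and so on. It needs no fixed point theorem, no nested sets and no extremal choice of the steps. The same construction proves their version of the Dancs-Hegedüs-Medvegyev theorem, with its monotonicity condition imposed on finite paths too. Their approximate principles are proved without iteration, the nonlinear one after a necessary correction in degenerate cases.

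**KEYWORDS**

Ekeland variational principle; Dancs-Hegedüs-Medvegyev's fixed point theorem; vector optimization; free-disposal set; generalized Picard sequence

**AMS CLASSIFICATION**

47H10; 49J53; 90C29

## 1. Introduction

The Ekeland variational principle (EVP) [6,7] produces a strict minimizer of a perturbed function on a complete metric space. Its vector versions are commonly derived from an abstract existence result, such as the Dancs-Hegedüs-Medvegyev fixed point theorem [5], its extensions [1,3], a preorder principle [14] or the strict fixed point theorem of [8].

Bao, Gutiérrez, Novo and Ródenas-Pedregosa [2, Theorem 4.3] obtained an exact EVP in which the final space has no topology, the domination set need not be a cone, and the sets $S(x)$ of points that improve on $x$ need not be closed. They show that these sets are nested and that Picard sequences have vanishing steps. Then they apply a revised Dancs-Hegedüs-Medvegyev theorem, whose proof changes the metric and selects each step by means of the diameter of $S(x_n)$.

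The shortest earlier route that we know to this result goes through the Long Orbit or Empty Value principle of Ivanov and Zlateva [10], in the form given by Ivanov, Kamburova and Zlateva [9, Theorem 4.2]; see also [11]. There, finite length replaces nestedness, and each step is chosen longer than half of a truncated supremum of the available step lengths.

In this paper we prove [2, Theorem 4.3] directly, without comparing the available steps with one another. Any step longer than the current threshold $1/k$ is accepted, and the threshold is lowered when no such step remains. A single summed inequality shows that each threshold is abandoned after finitely many steps, that the resulting walk converges, and where its limit lies. The hypotheses are those of [2], where the "nonzero" additive minorant has to be read as positive in the direction $q$. The proof in [2] uses this sign, and the statement is false without it (Remark 2).

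Several ingredients are borrowed. The summed inequality appears in the proof of [2, Proposition 4.5]. Termination at a fixed threshold is the argument of the approximate EVP in [2, Theorem 2.3], which extends a result of [4]. The use of finite length and the final passage to the limit follow [9,10]. Lowering a threshold only after failure is a familiar device of direct search methods [12]. Our contribution is to combine these into a proof with no auxiliary result and no extremal selection.

Section 2 fixes the notation and proves the approximate scalar EVP by a single choice. Section 3 treats the two approximate vector EVPs of [2] in the same way. Section 4 contains the main proof, which uses only the definitions of Section 2, followed by a comparison with the earlier proofs and two consequences. Results of [2] are numbered as in the authors' version of October 8, 2020.

## 2. Preliminaries

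Let $Y$ be a real linear space and $\emptyset\ne E\subseteq Y$. We write $y_1\le_E y_2$ when $y_2-y_1\in E$. A function $\xi:Y\to\mathbb R\cup\{\pm\infty\}$ is $\le_E$-nondecreasing if $y_1\le_E y_2$ implies $\xi(y_1)\le\xi(y_2)$. Cones contain $0$, and $\inf\emptyset=+\infty$.

For $q\in Y\setminus\{0\}$ we put $\operatorname{cone}\{q\}:=[0,+\infty)q$ and
$$
\varphi_E^q(y):=\inf\{t\in\mathbb R: tq-y\in E\},\qquad
\operatorname{vcl}_qE:=\{y\in Y:\forall t>0\ \exists t'\in[0,t],\ y+t'q\in E\}.
$$
A function $\rho:\operatorname{cone}\{q\}\to\mathbb R$ is an additive minorant of $\xi$ if $\xi(y+z)\ge\xi(y)+\rho(z)$ for all $y\in Y$ and $z\in\operatorname{cone}\{q\}$. If $\rho$ is also positively homogeneous, this means
$$
\xi(y+tq)\ge \xi(y)+\rho(q)\,t,\qquad \forall y\in Y,\ \forall t\ge0. \tag{1}
$$

Let $(X,d)$ be a metric space and $\Phi:X\rightrightarrows X$. A finite path of $\Phi$ is a list $x_0,\dots,x_n$, $n\ge1$, with $x_{i+1}\in\Phi(x_i)$ for $i<n$. Its length is $\sum_{i<n}d(x_i,x_{i+1})$. A generalized Picard sequence of $\Phi$ is an infinite sequence with $x_{i+1}\in\Phi(x_i)$ for all $i$.

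**Definition 2.1** ([2]). The mapping $\Phi$ satisfies the *extended monotonicity closedness assumption at $x_0$* if the following holds. Whenever a generalized Picard sequence $(x_n)$ starts at $x_0$, has $x_{n+1}\ne x_n$ for all $n$ and converges to $x$, we have $\Phi(x)\subseteq\operatorname{cl}\Phi(x_n)$ for all $n$.

A bifunction $\eta:A\times A\to\mathbb R$ on a set $A$ has the triangle inequality property if $\eta(a_1,a_3)\le\eta(a_1,a_2)+\eta(a_2,a_3)$ for all $a_1,a_2,a_3\in A$. For $Y$-valued bifunctions, the property with respect to $\le_G$ is defined by replacing $\le$ with $\le_G$.

The next result is [2, Theorem 2.3], where it is proved by iteration. Choosing an almost minimal point is the inductive step in the classical proof of the EVP (see [7]). Here it suffices to make that choice once, for the perturbed function.

**Theorem 2.2** (Approximate scalar EVP). *Let $\varphi:A\to\mathbb R\cup\{+\infty\}$, $\varphi(a_0)<+\infty$, $\tau>0$ and $\prec\,\in\{\le,<\}$, and let $\eta:A\times A\to\mathbb R$ have the triangle inequality property. Put*
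$$
F:=\varphi+\eta(a_0,\cdot),\qquad S:=\{a\in A:F(a)\prec\varphi(a_0)-\tau\},
$$
*and suppose that $c:=\inf_SF>-\infty$. Then some $\bar a\in A$ satisfies*

*(a) $\bar a\in S$ or $\bar a=a_0$,*

*(b) $\varphi(a)+\eta(\bar a,a)\not\prec\varphi(\bar a)-\tau$ for all $a\in A$.*

**Proof.** If $S=\emptyset$, take $\bar a=a_0$. Otherwise $c$ is finite, and we take $\bar a\in S$ with $F(\bar a)<c+\tau$. A point $a$ violating (b) would satisfy
$$
F(a)\le\varphi(a)+\eta(\bar a,a)+\eta(a_0,\bar a)\le F(\bar a)-\tau<c.
$$
But $F(a)<F(\bar a)$ implies $a\in S$, so $F(a)\ge c$, a contradiction. □

## 3. Approximate Ekeland variational principles

Throughout this section $A$ is a set, $a_0\in A$, $g:A\to Y$, and $E,G$ are nonempty subsets of $Y$. The two results below correspond to [2, Theorems 3.1 and 3.4].

**Theorem 3.1.** *Let $q\in Y\setminus\{0\}$ and assume that*
$$
E+(E\cup G)\subseteq E,\qquad E+\operatorname{cone}\{q\}=E,\qquad 0\notin\operatorname{vcl}_qE,\qquad \tau:=\varphi_E^q(0)<+\infty.
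$$
*Let $\eta:A\times A\to\mathbb R$ have the triangle inequality property. Put*
$$
\varphi(a):=\varphi_E^q(g(a)-g(a_0)),\qquad S:=\{a\in A:g(a)+\eta(a_0,a)q\le_Eg(a_0)\},
$$
*and suppose that $c:=\inf_{a\in S}\{\varphi(a)+\eta(a_0,a)\}>-\infty$. Then some $\bar a\in A$ satisfies*

*(a) $\bar a\in S$ or $\bar a=a_0$,*

*(b) $\varphi(a)+\eta(\bar a,a)>\varphi(\bar a)-\tau$ for all $a\in S$,*

*(c) $g(a)+\eta(\bar a,a)q\not\le_Eg(\bar a)-\tau q$ for all $a\in A$.*

*If $S\neq\emptyset$ or $\tau q\in E$, then (c) holds with $\le_{E\cup G}$ in place of $\le_E$.*

**Proof.** We have $\tau>0$, since otherwise $tq\in E$ for all $t>0$ and so $0\in\operatorname{vcl}_qE$. Set $u(a):=g(a_0)-g(a)-\eta(a_0,a)q$. Then $S=\{a:u(a)\in E\}$ and
$$
F(a):=\varphi(a)+\eta(a_0,a)=\inf\{t\in\mathbb R:tq+u(a)\in E\}.
$$

If $S=\emptyset$, take $\bar a=a_0$. Only (c) needs checking. The inclusion $u(a)-\tau q\in E$ would give $u(a)\in E$, which is impossible. So would $u(a)-\tau q\in G$ when $\tau q\in E$.

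If $S\ne\emptyset$, then $c\le F\le0$ on $S$, and we take $\bar a\in S$ with $F(\bar a)<c+\tau$. For $a\in S$,
$$
\varphi(a)+\eta(\bar a,a)\ge F(a)-\eta(a_0,\bar a)\ge c-\eta(a_0,\bar a)>\varphi(\bar a)-\tau,
$$
which is (b). Now suppose that $e:=g(\bar a)-\tau q-g(a)-\eta(\bar a,a)q\in E\cup G$ for some $a\in A$. Then
$$
u(a)=u(\bar a)+e+sq,\qquad s:=\tau+\eta(a_0,\bar a)+\eta(\bar a,a)-\eta(a_0,a)\ge\tau .
$$
Hence $a\in S$. Moreover, $tq+u(\bar a)\in E$ implies $(t-s)q+u(a)\in E$. Therefore $F(a)\le F(\bar a)-s<c$, a contradiction. □

**Remark 1.** Theorem 3.1 differs from [2, Theorem 3.1] in three respects. The hypothesis $q\notin-\operatorname{vcl}\operatorname{cone}E$ made there is not needed. The condition $\tau<+\infty$ is explicit, since (c) has no meaning without it. Finally, [2] asserts (c) for $E\cup G$ in all cases, and this can fail when $S=\emptyset$ and $\tau q\notin E$.

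Indeed, take $Y=\mathbb R$, $E=(1,+\infty)$, $G=\{0\}$, $q=1$, $\eta=0$, $A=\{a_0,a_1\}$, $g(a_0)=0$ and $g(a_1)=-1$. All hypotheses of [2] hold, $\tau=1$ and $S=\emptyset$. Thus (a) forces $\bar a=a_0$, whereas $g(a_1)\le_G g(a_0)-\tau q$.

**Theorem 3.2.** *Let $h:A\times A\to Y$ have the triangle inequality property with respect to $\le_G$. Let $\lambda:Y\to\mathbb R$ be linear and nonnegative on $G$, with $\tau:=\inf_E\lambda>0$. Suppose that $\lambda(g(\cdot)+h(a_0,\cdot))$ is bounded from below on*
$$
S:=\{a\in A:\lambda(g(a)+h(a_0,a))\le\lambda(g(a_0))-\tau\}.
$$
*Then some $\bar a\in S\cup\{a_0\}$ satisfies, for all $a\in A$,*
$$
\lambda(g(a)+h(\bar a,a))>\lambda(g(\bar a))-\tau\qquad\text{and}\qquad g(a)+h(\bar a,a)\not\le_Eg(\bar a).
$$

**Proof.** As in [2], apply Theorem 2.2 with $\varphi=\lambda\circ g$, $\eta=\lambda\circ h$ and $\prec$ equal to $\le$. This gives the first assertion. The second follows because $\lambda\ge\tau$ on $E$. □

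## 4. Exact Ekeland variational principles

We now prove [2, Theorem 4.3]. The last assertion below also contains its located version [2, Corollary 4.6].

**Theorem 4.1** (Exact vector EVP). *Let $(X,d)$ be a complete metric space, $Y$ a real linear space and $g:X\to Y$. Let $\emptyset\ne E\subseteq Y$ and $q\in Y\setminus\{0\}$ satisfy*
$$
E+E\subseteq E,\qquad E+(0,+\infty)q\subseteq E, \tag{2}
$$
*and define*
$$
S(x):=\{y\in X:g(y)+d(x,y)q\le_Eg(x)\}.
$$
*Let $\xi:Y\to\mathbb R\cup\{\pm\infty\}$ be $\le_E$-nondecreasing and have a positively homogeneous additive minorant $\rho$ in $\operatorname{cone}\{q\}$ with $\rho(q)>0$. Let $x_0\in X$ satisfy*
$$
\xi(g(x_0))<+\infty,\qquad c:=\inf\{\xi(g(x)):x\in S(x_0)\}>-\infty,
$$
*and let $S$ satisfy the extended monotonicity closedness assumption at $x_0$. Then some $\bar x\in X$ satisfies*

*(a) $\bar x\in\operatorname{cl}S(x_0)$ or $\bar x=x_0$,*

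*(b) $g(x)+d(\bar x,x)q\not\le_Eg(\bar x)$ for all $x\in X\setminus\{\bar x\}$.*

*If, in addition, the limit of every sequence as in Definition 2.1 lies in $S(x_0)$, then the closure can be omitted in (a).*

**Proof.** Let $x_0,\dots,x_n$ be a finite path of $S$, of length $L$. Adding the inclusions $g(x_i)-g(x_{i+1})-d(x_i,x_{i+1})q\in E$ gives
$$
g(x_n)+Lq\le_Eg(x_0). \tag{3}
$$
Since $L\ge d(x_0,x_n)$, (2) and (3) show that $x_n\in S(x_0)$. Then (1) and (3) give $c+\rho(q)L\le\xi(g(x_0))$. Thus all finite paths from $x_0$ stay in $S(x_0)$ after the start, and their lengths have a common bound.

Now walk from $x_0$ in rounds $k=1,2,\dots$, according to the following rule.

> In round $k$, as long as the current point $x$ has some $y\in S(x)$ with $d(x,y)>1/k$, move to any such $y$.

By the bound on the length, round $k$ ends after finitely many moves, possibly none. It ends at a point $z_k$ such that
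$$
d(z_k,y)\le 1/k,\qquad\forall y\in\operatorname{cl}S(z_k). \tag{4}
$$

If the whole walk is finite, let $\bar x$ be its last point, so that $z_k=\bar x$ for large $k$. Otherwise the walk is a generalized Picard sequence of finite length with distinct consecutive terms. It therefore converges, and we let $\bar x$ be its limit. In both cases (a) and the last assertion of the theorem hold, and $z_k\to\bar x$. Moreover, $S(\bar x)\subseteq\operatorname{cl}S(z_k)$ for large $k$, trivially in the first case and by the closedness assumption in the second.

By (4), every $y\in S(\bar x)$ satisfies $d(\bar x,y)=\lim_k d(z_k,y)=0$. This is (b). □

**Remark 2.** In [2] the minorant is only said to be nonzero, but the proof of [2, Proposition 4.5] uses $\rho(q)>0$. The other sign has to be excluded. Take $X=Y=\mathbb R$, $E=[0,+\infty)$, $q=1$, $g(x)=-x$, $\xi=0$ and $\rho(t)=-t$. Then $S(x)=[x,+\infty)$, all the remaining hypotheses hold, and no point satisfies (b).

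**Remark 3.** The simplification can be described as follows.

1. The proof in [2] consists of Proposition 4.4 (nestedness), Proposition 4.5 (vanishing steps) and Theorem 2.6 (change of metric, selection by diameters, shrinking closed sets). The proof above keeps the summation from Proposition 4.5. It does not use the inclusions $S(x_{n+1})\subseteq S(x_n)$, a second metric or any diameter.

2. Theorem 4.1 can also be deduced from [9, Theorem 4.2]. One passes to $S'(x):=S(x)\setminus\{x\}$, checks that $S'$ is lower semicontinuous along orbits, and excludes long orbits by (3). The proof of that theorem builds an orbit with
$$
d(x_n,x_{n+1})>\tfrac12\min\Big\{1,\sup_{y\in S'(x_n)}d(x_n,y)\Big\}.
$$
It then deduces that these suprema tend to zero and reaches a contradiction along a subsequence of approximating points. In the proof above, the auxiliary mapping, the suprema and the subsequence all disappear. The only estimate needed at the limit is (4), which is just the condition for a round to end.

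The function $\xi$ served only to bound $L$ in (3). For an approximate solution in the sense of Kutateladze [13], this bound is immediate. We thus obtain [2, Corollary 4.8], together with a distance estimate, without any scalarization.

**Corollary 4.2.** *Let $(X,d)$ be a complete metric space, $g:X\to Y$, $D\subseteq Y$ a convex cone, $q\in D\setminus(-D)$ and $\varepsilon\ge0$. Define $S$ as in Theorem 4.1 with $E=D$. Suppose that $S$ satisfies the extended monotonicity closedness assumption at $x_0$ and that*
$$
x\in X,\quad g(x)\le_Dg(x_0)-\varepsilon q\ \Longrightarrow\ g(x)=g(x_0)-\varepsilon q. \tag{5}
$$
*Then all conclusions of Theorem 4.1 hold with $E=D$, and $d(x_0,\bar x)\le\varepsilon$.*

**Proof.** Suppose that $L>\varepsilon$ in (3). Then $g(x_0)-\varepsilon q-g(x_n)\in(L-\varepsilon)q+D\subseteq D$. By (5) this vector is zero, so $q\in-D$, which is false. Hence all finite paths from $x_0$ have length at most $\varepsilon$, and the rest of the proof of Theorem 4.1 applies. □

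The same walk proves the revised fixed point theorem [2, Theorem 2.6].

**Theorem 4.3.** *Let $(X,d)$ be a complete metric space, $x_0\in X$ and $\Phi:X\rightrightarrows X$. Assume that*

*(B1) $\Phi(x_{n+1})\subseteq\operatorname{cl}\Phi(x_n)$ along every finite path and every generalized Picard sequence starting at $x_0$,*

*(B2) $d(x_n,x_{n+1})\to0$ along every generalized Picard sequence starting at $x_0$,*

*(B3) $\Phi$ satisfies the extended monotonicity closedness assumption at $x_0$.*

*Then $\Phi(\bar x)\subseteq\{\bar x\}$ for some $\bar x\in\operatorname{cl}\Phi(x_0)\cup\{x_0\}$.*

**Proof.** Perform the walk with $\Phi$ in place of $S$. By (B2) every round ends, so (4) holds for $\Phi$. By (B1), $x_m\in\operatorname{cl}\Phi(x_n)$ whenever $m>n$. Thus all points visited after $z_k$ lie within $1/k$ of $z_k$, and an infinite walk is a Cauchy sequence. The last point or limit $\bar x$ of the walk belongs to $\operatorname{cl}\Phi(x_0)\cup\{x_0\}$. As before, $z_k\to\bar x$ and $\Phi(\bar x)\subseteq\operatorname{cl}\Phi(z_k)$ for large $k$. Then (4) gives $\Phi(\bar x)\subseteq\{\bar x\}$. □

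**Remark 4.** Finite paths are not mentioned in condition (B1) of [2]. This makes no difference when $\Phi$ has nonempty values, but in general they are needed to locate $\bar x$. Let $X=\{0,1,2\}$, $x_0=0$, $\Phi(0)=\{1\}$, $\Phi(1)=\{2\}$ and $\Phi(2)=\emptyset$. There is no infinite Picard sequence, and the only point with $\Phi(\bar x)\subseteq\{\bar x\}$ is $2$, which is not in $\operatorname{cl}\Phi(0)\cup\{0\}$.

## 5. Conclusions

The exact vector EVP of [2], with the positive minorant that it requires, follows from one bound on the length of paths and a walk with decreasing thresholds. The steps of the walk are arbitrary above the threshold, so neither a fixed point theorem nor an extremal selection is needed. The same walk gives the version for Kutateladze's approximate solutions and the revised Dancs-Hegedüs-Medvegyev theorem, read as in Remark 4. The approximate principles, with the correction in Remark 1, require only the choice of one almost minimal point.
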